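\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Xn}{\overline{X}_n}

\begin{document}

\title{\bf Gaussian Concentration Inequalities from the Signed Likelihood Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the normal approximation to the signed root of the likelihood ratio is an exact one-sided bound for every convex function of a Gaussian vector. This covers sums of any number of independent variables that are more skewed to the right than the normal law. In the upper tail, the Chernoff bound $e^{-I}$ may be replaced by $1-\Phi(\sqrt{2I})$. In the lower tail, the same quantity is a lower bound. A lattice version, with the optimal continuity correction $\frac12$, holds for all compound Poisson laws with mixed geometric jumps, among them the classical Lagrangian distributions.
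\end{abstract}

\tableofcontents

\section{Introduction}

Tail probabilities are usually handled either by a bound, which is valid but conservative, or by an approximation, which is accurate but carries no guarantee. To describe both, let $X$ be a real random variable and put
\[
I_+(x)=\sup_{\theta\ge0}\{\theta x-\ln \E[e^{\theta X}]\},\qquad
I_-(x)=\sup_{\theta\le0}\{\theta x-\ln \E[e^{\theta X}]\}.
\]
By concavity in $\theta$, at most one of these numbers is positive. Their sum $I(x)$ is the Chernoff exponent, and
\[
r(x)=\sqrt{2I_+(x)}-\sqrt{2I_-(x)}
\]
is the {\it signed likelihood root} in the exponential family generated by $X$. If $X$ has mean $\mu$, then $r(x)=\operatorname{sgn}(x-\mu)\sqrt{2I(x)}$. The standard bound for the tail beyond $x$ is $e^{-I(x)}$, and the standard approximation is $\Pr\{X\le x\}\approx\Phi(r(x))$. The bound is off by a factor $2$ at the mean of a normal variable and by an unbounded factor in its tails. The missing factor was found asymptotically by Bahadur and Rao \cite{BR}, and with error terms, for bounded or Bernstein-type summands, in \cite{Tal,FGL}.

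Chen \cite{Chen13,Chen14} approached this loss through likelihood ratios. In \cite{Chen14} he obtained the factor $\frac12$ in front of the Chernoff bound for the normal law, and the factor $\frac12+\Delta$ in general, with a Berry--Esseen term $\Delta$. He also derived bounds without such a factor for a long list of distributions. For a few laws much more is known, namely that the approximation is itself a bound:
\begin{equation}\label{main}
\Pr\{X\le x\}\ \ge\ \Phi(r(x)).
\end{equation}
This holds for the gamma and inverse Gaussian laws and, at integers $x$, for the binomial, Poisson and negative binomial laws; see \cite{AD,HT,ZS,H14,H16}. The proofs work with explicit densities, one family at a time. Harremo\"es \cite{H14} suggested that there may be sharp inequalities for the other families with cubic variance functions.

We shall show that (\ref{main}) is a general consequence of convexity. It holds for every convex function of a Gaussian vector, with equality only for the normal law. Thus it holds for weighted sums of any number of independent variables, identically distributed or not, each of which is more skewed to the right than the normal law in the sense of van Zwet \cite{vZ}. It also allows dependence through a Gaussian copula, and nonlinear statistics. By a different argument we prove (\ref{main}) at half-integers $x$ for a large class of lattice laws. This is stronger than the inequality at integers; for the geometric law it follows from \cite[Theorems 3 and 6]{H16}. The two theorems cover the majority of the univariate families in \cite{Chen14}, at every sample size.

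The tools come from earlier work. The reduction of a convex Gaussian functional to one dimension (Lemma \ref{one}) is a known consequence of Ehrhard's inequality \cite{Ehr}. Kwapie\'n \cite{Kwa} used it to show that the median of such a functional is at most its mean, which is the case $x=\mu$ of (\ref{main}). Lifshits \cite{Lif} related tails of Gaussian suprema to their Laplace transforms asymptotically, and Paouris and Valettas \cite{PV} obtained variance-sensitive lower deviation bounds by a tangent line argument. The lattice proof uses paths of steepest descent for Pick functions, as in \cite{Bon,Kw}, and Craig's polar form of the normal tail \cite{Craig}. Its new step is a comparison with Craig's formula at every point of the path.

Section 2 states the two general inequalities and gives criteria for applying them. Sections 3 and 4 treat univariate and multivariate distributions, and Section 5 concludes. The proofs are collected in the appendices.

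Our notation is as follows. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The indicator of an event $A$ is $\ind_A$, and $\Xn$ is the average of $n$ independent copies of $X$. The signed root of $\Xn$ at $z$ is $\sqrt n\,r(z)$. For $0\le B\le1$ we write
\[
\Psi(B)=1-\Phi\Big(\sqrt{2\ln(1/B)}\Big).
\]
This function is increasing, and
\begin{equation}\label{psi}
\Psi(B)\le B\,\min\Big\{\frac12,\ \frac1{\sqrt{4\pi\ln(1/B)}}\Big\}.
\end{equation}
For example, $\Psi(0.05)\approx0.0072$ and $\Psi(10^{-6})\approx7.3\times10^{-8}$.

\section{Signed Likelihood Root Method}

This section introduces two classes of distributions for which (\ref{main}) holds, and then ways of recognizing their members.

\subsection{General Principle}

Call a real random variable {\it Gaussian-convex} if it is a limit in distribution of variables $h(\bs Z)$, where $\bs Z$ is a standard normal vector of some dimension $d$ and $h:\R^d\to\R$ is convex. By Lemma \ref{one}, these are exactly the laws of $T(Z)$ with $T:\R\to\R$ convex and nondecreasing. In particular, the mean $\mu$ exists in $(-\infty,\infty]$.

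\begin{theorem}\label{convex}
Let $X$ be Gaussian-convex. Then {\rm(\ref{main})} holds for every real $x$. Consequently,
\begin{align}
&\Pr\{X\ge x\}\le\Psi\big(e^{-I(x)}\big) &&\text{for } x>\mu, \label{upper}\\
&\Psi\big(e^{-I(x)}\big)\le\Pr\{X\le x\}\le e^{-I(x)} &&\text{for } x\le\mu. \label{lower}
\end{align}
If {\rm(\ref{main})} is an equality at one point $x$ with $0<\Pr\{X\le x\}<1$, then $X$ is normal.
\end{theorem}

The proof is in Appendix \ref{pconvex}. By (\ref{upper}), any bound $B<1$ for the upper tail that comes from an estimate of the moment generating function can be replaced by $\Psi(B)$. In view of (\ref{psi}), the term $\Delta$ of \cite{Chen14} can then be dropped. Inequality (\ref{lower}) is a converse to the Chernoff bound. Both of its sides are attained, the left by $Z$ and the right by $\max\{Z,x\}$.

If $X$ has a continuous distribution function $F$, then (\ref{main}) reads $r(X)\le\Phi^{-1}(F(X))$, and the right side is standard normal. So the likelihood ratio test that rejects when $r(X)>\Phi^{-1}(1-\alpha)$ has level at most $\alpha$.

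A nondegenerate lattice law is never Gaussian-convex, and we need a second class. Call $Y$ {\it mixed geometric} if
\[
\Pr\{Y=j\}=\E[(1-Q)Q^{j-1}],\qquad j=1,2,\ldots,
\]
for some random variable $Q$ with values in $[0,1)$. Call $N$ a {\it lattice Bondesson} variable if it has the law of $m+Y_1+\cdots+Y_M$, where $m$ is an integer, the $Y_i$ are i.i.d.\ mixed geometric, and $M$ is an independent Poisson variable. Up to the shift, this is the discrete form of a class studied in \cite{Bon}.

\begin{theorem}\label{lattice}
Let $N$ be a lattice Bondesson variable with signed root $r$. Then
\begin{equation}\label{half}
\Pr\{N\le k\}\ \ge\ \Phi\big(r(k+\tfrac12)\big)\qquad\text{for every integer }k.
\end{equation}
The number $\frac12$ cannot be increased, even for Poisson variables.
\end{theorem}

The proof is in Appendix \ref{plattice}.

\subsection{Construction of Admissible Distributions}

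We give three ways to produce distributions to which these theorems apply.

\subsubsection{Sums and Convex Functions}

Both classes are closed under convolution. For this reason only the summands have to be examined.

\begin{theorem}\label{closure}
{\rm(I)} Let $X_1,\ldots,X_n$ be Gaussian-convex, and suppose that they are independent or, more generally, joined by a Gaussian copula. If $h:\R^n\to\R$ is convex and nondecreasing in each argument, then $h(X_1,\ldots,X_n)$ is Gaussian-convex.

{\rm(II)} Mixed geometric variables are lattice Bondesson variables. So are finite sums of independent lattice Bondesson variables.
\end{theorem}

The proof is in Appendix \ref{pclosure}.

\subsubsection{Curvature of the Density}

The next criterion is unchanged by exponential tilting, so it applies to a whole exponential family at once.

\begin{theorem}\label{curv}
Let $f$ be a probability density that is positive and three times continuously differentiable on $(a,\infty)$, where $a\ge-\infty$, and zero elsewhere.

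{\rm(I)} If $\kappa=\max\{-(\ln f)'',0\}$ is nonincreasing on $(a,\infty)$, then every density proportional to $f(x)e^{\theta x}$ is Gaussian-convex.

{\rm(II)} For the family of densities proportional to $f(x)e^{\theta x-\eta x^2}$, with $\theta\in\R$ and $\eta>0$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $(\ln f)'''\ge0$ on $(a,\infty)$.
\item[\rm(b)] For every member and every $n$, the average $\Xn$ satisfies {\rm(\ref{main})} at all points.
\item[\rm(c)] Every member satisfies $\Pr\{X>\E[X]\}\le\frac12$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pcurv}. Property (c) is what yields the factor $\frac12$ in the method of \cite{Chen14}. For these families it therefore implies the full Gaussian bound.

\subsubsection{L\'evy Measure}

For L\'evy processes there is a complete description.

\begin{theorem}\label{levy}
Let $(L_t)$ be a real L\'evy process with L\'evy measure $\nu\ne0$. Then $L_t$ is Gaussian-convex for every $t>0$ if and only if $\nu((-\infty,0))=0$ and $\overline\nu(x)=\nu((x,\infty))$ is positive and log-convex on $(0,\infty)$.
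\end{theorem}

The proof is in Appendix \ref{plevy}. A log-convex L\'evy density on $(0,\infty)$ has a log-convex tail, because integrals of log-convex functions are log-convex. Hence (\ref{main}) holds for all generalized gamma convolutions, and for all stable and exponentially tempered stable laws without negative jumps.

\section{Concentration Inequalities for Univariate Distributions}

We now turn to named distributions. In this section $r$ and $I$ refer to a single observation.

\subsection{Beta-Prime, Gumbel, Lognormal and Related Distributions}

The table lists eight densities, up to normalization. The support is $\R$ for the Gumbel law, $(1,\infty)$ for the Pareto law, and $(0,\infty)$ for the others. All parameters are positive, except that the lognormal $m$ is any real number.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
\text{Distribution} & f(x) & -(\ln f)''(x)\\ \hline
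\text{Beta-prime} & x^{\alpha-1}(1+x)^{-\alpha-\beta} & x^{-2}[\alpha-1-(\alpha+\beta)\frac{x^2}{(1+x)^2}]\\
\text{Gamma} & x^{\alpha-1}e^{-x} & x^{-2}[\alpha-1]\\
\text{Gumbel} & \exp(-x-e^{-x}) & e^{-x}\\
\text{Inverse gamma} & x^{-\alpha-1}e^{-\beta/x} & x^{-2}[2\beta/x-\alpha-1]\\
\text{Inverse Gaussian} & x^{-3/2}e^{-\alpha x-\beta/x} & x^{-2}[2\beta/x-\frac32]\\
\text{Lognormal} & x^{-1}e^{-(\ln x-m)^2/(2\sigma^2)} & x^{-2}[(1+m-\ln x)/\sigma^2-1]\\
\text{Nakagami, } m\ge\frac12 & x^{2m-1}e^{-x^2} & (2m-1)x^{-2}+2\\
\text{Pareto} & x^{-\alpha-1} & x^{-2}[-\alpha-1]
\end{array}
\]
Each expression in square brackets is nonincreasing, so $\kappa$ is nonincreasing in every row. Theorems \ref{convex}, \ref{closure} and \ref{curv} give the following result.

\begin{theorem}\label{table}
For every distribution in the table, and every exponential tilt of it,
\begin{equation}\label{mean}
\Pr\{\Xn\le z\}\ \ge\ \Phi\big(\sqrt n\,r(z)\big)\qquad\text{for all $n\ge1$ and $z\in\R$}.
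\end{equation}
Moreover, {\rm(\ref{main})} holds for every positively weighted sum of independent variables drawn from any of these distributions.
\end{theorem}

Snedecor's $F$ law is included as a rescaled beta-prime law. When the right tail is heavy, $r$ vanishes above the mean, and (\ref{mean}) bounds the upper tail only by $\frac12$. Section \ref{secln} shows how a change of scale overcomes this for lognormal and Pareto sums.

\subsection{Lagrangian Distributions}

Let $\alpha\ge1$, $\beta>0$ and $0<\theta<1/\alpha$. The Lagrangian negative binomial law has the probabilities
\begin{equation}\label{lnb}
\frac{\beta}{\alpha j+\beta}\binom{\alpha j+\beta}{j}\theta^j(1-\theta)^{\beta+\alpha j-j},\qquad j=0,1,\ldots.
\end{equation}
After a shift by one, the cases $\beta=\alpha$ and $\beta=\alpha-1$ are the Consul and Geeta laws. The Lagrangian logarithmic law has probabilities proportional to $\frac1{\alpha j}\binom{\alpha j}{j}\theta^j(1-\theta)^{\alpha j-j}$ for $j\ge1$. For $\alpha=1$ it is the logarithmic law, whose convolution powers are the Stirling laws. The Borel law has the probabilities $(\theta j)^{j-1}e^{-\theta j}/j!$ for $j\ge1$, where $0<\theta<1$.

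\begin{theorem}\label{lagr}
All these laws are lattice Bondesson laws. Hence, for all $n\ge1$ and all integers $k$,
\[
\Pr\{n\Xn\le k\}\ \ge\ \Phi\big(\sqrt n\,r(z)\big),\qquad z=\frac{k+\frac12}{n}.
\]
For the law {\rm(\ref{lnb})} and $z>0$,
\[
I(z)=z\ln\frac{\vartheta}{\theta}+(\beta+\alpha z-z)\ln\frac{1-\vartheta}{1-\theta},\qquad \vartheta=\frac z{\beta+\alpha z}.
\]
For the Borel law and $z>1$, \ $I(z)=(z-1)\ln\frac{z-1}{e\theta z}+\theta z$.
\end{theorem}

The proof is in Appendix \ref{plagr}. These exponents are the likelihood ratio exponents that \cite{Chen14} uses for lower tails. The Borel law and the law (\ref{lnb}) with $\alpha>1$ have cubic variance functions, of the Abel and Tak\'acs types in \cite{LM}. For them the theorem supplies the inequalities sought in \cite{H14}.

\subsection{Tweedie Distributions}

The Tweedie family of power $p>1$ and dispersion $\phi>0$ is the natural exponential family whose member with mean $\mu$ has variance $\phi\mu^p$. Its members are infinitely divisible, with L\'evy density proportional to $x^{-1-\gamma}e^{-bx}$ on $(0,\infty)$, where $\gamma=\frac{p-2}{p-1}$ and $b>0$; see \cite{Jor}. This density is log-convex when $p\ge\frac32$. Theorems \ref{convex} and \ref{levy} therefore give the following result.

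\begin{theorem}\label{tweedie}
For $p\ge\frac32$, $n\ge1$ and $z>0$,
\[
\Pr\{\Xn\le z\}\ \ge\ \Phi\left(\operatorname{sgn}(z-\mu)\Big[\frac{2n}{\phi}\int_\mu^z\frac{z-m}{m^p}\,dm\Big]^{1/2}\right).
\]
\end{theorem}

The argument of $\Phi$ is the scaled deviance residual. The cases $p=2$ and $p=3$ are the gamma and inverse Gaussian inequalities of \cite{HT,H14}.

\subsection{Weibull Distribution}

Here $\Pr\{X>x\}=\exp(-\alpha x^\beta)$ for $x>0$, with $\alpha,\beta>0$. For this family the curvature criterion finds the exact range of validity.

\begin{theorem}\label{weibull}
The Weibull distribution satisfies {\rm(\ref{mean})} if and only if $\beta\le2$.
\end{theorem}

The proof is in Appendix \ref{pweibull}.

\section{Concentration Inequalities for Multivariate Distributions}

Theorem \ref{convex} requires neither independence nor linearity. We give two applications.

\subsection{Multivariate Lognormal Distribution}\label{secln}

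Let $S=e^{Y_1}+\cdots+e^{Y_n}$, where $\bs Y$ is normal with mean $\bs m$ and positive definite covariance $\bs\Sigma$. The sum has no positive exponential moments. However, $\ln S$ is a convex function of $\bs Y$, so ordinary moments can take their place.

\begin{theorem}\label{logn}
{\rm(I)} If $p>0$ and $x>0$ satisfy $\E[S^p]<x^p$, then
\[
\Pr\{S\ge x\}\le\Psi\big(x^{-p}\,\E[S^p]\big).
\]
As $x\to\infty$, the infimum of the right side over such $p$, divided by the left side, tends to $1$.

{\rm(II)} If $x>0$, $\ln x\le\E[\ln S]$ and $B=\inf_{p\ge0}x^p\,\E[S^{-p}]$, then
\[
\Psi(B)\le\Pr\{S\le x\}\le B.
\]
\end{theorem}

The proof is in Appendix \ref{plogn}. The asymptotic form of $\Pr\{S\ge x\}$ is known from \cite{AR}. Statement (I) is a nonasymptotic bound that attains it. For integer $p$ the moment is explicit:
\[
\E[S^p]=\sum_{k_1+\cdots+k_n=p}\frac{p!}{k_1!\cdots k_n!}\exp\Big(\bs k^\top\bs m+\frac12\bs k^\top\bs\Sigma\bs k\Big).
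\]
The inequalities in (I) and (II) also hold for sums of Pareto variables joined by a Gaussian copula. Indeed, their logarithms are shifted exponential variables, and Theorem \ref{closure} applies to $\ln S$.

\subsection{Multivariate Normal Distribution and Gaussian Processes}

Let $(\xi_j)$ be a finite or countable jointly Gaussian family, and suppose that $X=\sup_j\xi_j$ is almost surely finite. A finite maximum is a convex function, and $X$ is a limit of finite maxima. So Theorem \ref{convex} applies.

\begin{theorem}\label{sup}
The supremum $X$ satisfies {\rm(\ref{upper})} and {\rm(\ref{lower})}. In particular, if $\xi$ is a Gaussian vector in a separable Banach space and $0<\varepsilon\le\E\|\xi\|$, then
\[
\Psi(B)\le\Pr\{\|\xi\|\le\varepsilon\}\le B,\qquad B=\inf_{\lambda\ge0}e^{\lambda\varepsilon}\,\E\big[e^{-\lambda\|\xi\|}\big].
\]
\end{theorem}

Thus the Laplace transform determines every small ball probability up to a factor of order $1+\sqrt{\ln(1/B)}$. No regular variation is assumed, and nothing depends on the space.

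\section{Conclusion}

For convex functions of Gaussian vectors, and for lattice Bondesson laws with a half-step correction, the normal approximation to the signed likelihood root errs in a known direction. It bounds upper tails from above and lower tails from below, with no error term and at every sample size. The results concern right-skewed laws and, by reflection, left-skewed ones. They do not treat the uniform, beta, Laplace or Student laws. We do not know whether Theorem \ref{lattice} extends to all jump laws with log-convex tails, as Theorem \ref{levy} would suggest.

\appendix

\section{Proofs of General and Univariate Inequalities}

\subsection{Proof of Theorem \ref{convex}}\label{pconvex}

Ehrhard's inequality \cite{Ehr} states that, for the standard Gaussian measure $\gamma_d$, convex sets $A,A'\subset\R^d$ of positive measure and $0<\lambda<1$,
\[
\Phi^{-1}\big(\gamma_d(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\gamma_d(A))+(1-\lambda)\Phi^{-1}(\gamma_d(A')).
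\]
We recall its standard consequence; compare \cite{Kwa,PV}.

\begin{lemma}\label{one}
Every Gaussian-convex variable has the law of $T(Z)$ for a convex nondecreasing function $T:\R\to\R$.
\end{lemma}

\noindent{\it Proof.} For a distribution function $F$, put $T(y)=\inf\{t:F(t)\ge\Phi(y)\}$. Then $T$ is nondecreasing and $T(Z)$ has distribution function $F$. Suppose that $F$ belongs to $h(\bs Z)$ with $h$ convex. The convex sets $A=\{h\le T(y)\}$ and $A'=\{h\le T(y')\}$ have measures at least $\Phi(y)$ and $\Phi(y')$. On $\lambda A+(1-\lambda)A'$ we have $h\le\lambda T(y)+(1-\lambda)T(y')$. Hence
\[
F\big(\lambda T(y)+(1-\lambda)T(y')\big)\ge\Phi\big(\lambda y+(1-\lambda)y'\big),
\]
which shows that $T$ is convex. Under convergence in distribution the functions $T$ converge on a dense set. Being convex, they then converge everywhere to a finite, convex, nondecreasing function. \hfill$\Box$

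\medskip
We may therefore take $X=T(Z)$. If $\Pr\{X\le x\}=1$, then (\ref{main}) is trivial. If $\Pr\{X\le x\}=0$, then $\E[e^{\theta(X-x)}]\to0$ as $\theta\to-\infty$, and $r(x)=-\infty$. In the remaining case $\{y:T(y)\le x\}=(-\infty,z]$ for a real number $z$. Then $T(z)=x$ and $\Pr\{X\le x\}=\Phi(z)$, and we must show that $r(x)\le z$.

Let $\sigma\ge0$ be the right derivative of $T$ at $z$. By convexity,
\begin{equation}\label{tangent}
X-x\ge\sigma(Z-z).
\end{equation}
If $\sigma=0$, then $I_+(x)=0$ and $I_-(x)=-\ln\Phi(z)>\frac12\min\{z,0\}^2$, so $r(x)<z$. If $\sigma>0$, then (\ref{tangent}) gives
\begin{equation}\label{mgf}
\E[e^{\theta(X-x)}]\ge\exp\big(\tfrac12\theta^2\sigma^2-\theta\sigma z\big)\qquad\text{for }\theta\ge0,
\end{equation}
and the reverse inequality for $\theta\le0$. Minimizing over each half-line, we obtain
\[
I_+(x)\le\tfrac12\max\{z,0\}^2,\qquad I_-(x)\ge\tfrac12\min\{z,0\}^2 .
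\]
Thus $r(x)\le z$, which is (\ref{main}). The only possible atom of $T(Z)$ is its minimum, which is at most $\mu$. So (\ref{upper}) and the left side of (\ref{lower}) follow. The right side of (\ref{lower}) is the Chernoff bound.

It remains to show that $r(x)<z$ when $\sigma>0$ and $T$ is not affine. In that case (\ref{tangent}) is strict with positive probability, so (\ref{mgf}) and its reverse are strict for $\theta\ne0$. If $z<0$, the choice $\theta=z/\sigma$ gives $I_-(x)>z^2/2$. If $z=0$, then $\mu>x$ and the transform is finite for all $\theta<0$, so $I_-(x)>0$. If $z>0$, the left side of (\ref{mgf}) is lower semicontinuous in $\theta$ and tends to infinity, so it attains its minimum on $[0,\infty)$. Each of its values exceeds $e^{-z^2/2}$, and therefore $I_+(x)<z^2/2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{lattice}}\label{plattice}

We may assume that $m=0$ and that $M$ has mean $\lambda>0$. For $k<0$ we have $r(k+\frac12)=-\infty$. So let $k\ge0$ and $x=k+\frac12$.

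\paragraph{Step 1: Regularization.}
Let $q$ be the essential supremum of $Q$. The generating function of $N$ is
\[
G(s)=\exp\Big(\lambda\,\E\Big[\frac{s-1}{1-Qs}\Big]\Big),\qquad 0\le s<1/q,
\]
and it is infinite for $s>1/q$. For $j\ge2$, put $Q_j=\max\{(1-\frac1j)Q,\frac1j\}$, and let $q_j\le1-\frac1j$ be its essential supremum. Consider the probability generating functions
\[
G_j(s)=\exp\Big(\lambda\,\E\Big[\frac{s-1}{1-Q_js}\Big]\Big)\Big(\frac{1-q_j}{1-q_js}\Big)^{\epsilon_j},
\]
where $\epsilon_j\in(0,\frac1j]$ is chosen so that the mean differs from $x$. Then $G_j(s)\to G(s)$ for $0\le s<1/q$. Hence the laws converge, and $G_j/G\to1$ uniformly on $[0,1]$. It follows that the corresponding values of $I_-(x)$ converge to the finite number $I_-(x)$ of $N$.

If $q=1$, then $I_+(x)=0$. If $q<1$, monotone convergence shows that $I_+(x)$ is the supremum of $x\ln s-\ln G(s)$ over $1\le s<1/q$. In both cases the lower limit of the approximating values of $I_+(x)$ is at least $I_+(x)$. So the signed roots satisfy $\liminf r_j(x)\ge r(x)$, and it suffices to prove (\ref{half}) for each $G_j$.

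We drop the index. With $\tau=1/Q_j$ and $b=1/q_j>1$, we have
\[
\frac{s-1}{1-Q_js}=\tau(\tau-1)\Big(\frac1{\tau-s}-\frac1{\tau-1}\Big),\qquad
\ln\frac{b-1}{b-s}=\int_b^\infty\Big(\frac1{\tau-s}-\frac1{\tau-1}\Big)d\tau .
\]
Therefore $G$ is analytic and zero-free off $[b,\infty)$, and bounded near infinity. The function $u(s)=x\ln s-\ln G(s)$ has the representation
\begin{equation}\label{rep}
u(s)=x\int_0^\infty\Big(\frac1{\tau+1}-\frac1{\tau+s}\Big)d\tau-\int_{[b,\infty)}\Big(\frac1{\tau-s}-\frac1{\tau-1}\Big)\pi(d\tau).
\end{equation}
Here the measure $\pi(d\tau)$ is the sum of a finite positive measure with compact support and a positive multiple of Lebesgue measure on $[b,\infty)$.

On $(0,b)$ the function $u$ is strictly concave in $\ln s$ and tends to $-\infty$ at both ends. Let $\rho_0$ be its maximizer. Then $u(\rho_0)=I(x)$, which we abbreviate to $I$. Moreover $\rho_0\ne1$, and $r=r(x)$ has the sign of $\rho_0-1$.

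\paragraph{Step 2: The curve on which $u$ is real.}
For $s=\rho e^{i\psi}$ with $0<\psi<\pi$, formula (\ref{rep}) gives
\[
V(\rho,\psi):=\frac{\im u(s)}{\im s}=x\int_0^\infty\frac{d\tau}{|\tau+s|^2}-\int\frac{\pi(d\tau)}{|\tau-s|^2}.
\]
As $\psi$ grows, $|\tau+s|$ decreases and $|\tau-s|$ increases, so $\partial V/\partial\psi>0$. As $\psi\to\pi$, $V$ tends to $+\infty$. As $\psi\to0$, it tends to $u'(\rho)$ if $\rho<b$, and to $-\infty$ if $\rho\ge b$. Hence, for each $\rho>\rho_0$, there is exactly one zero $\psi(\rho)\in(0,\pi)$, and it is smooth in $\rho$. Since $V(\rho_0,\psi)>0$ for all $\psi\in(0,\pi)$, the point $\zeta=\rho e^{i\psi(\rho)}$ tends to $\rho_0$ as $\rho\downarrow\rho_0$.

At $\zeta$ we have $\partial_\psi\im u\ne0$, so $u'(\zeta)\ne0$. The real number $v=u(\zeta)$ therefore has a nonvanishing derivative in $\rho$. It tends to $I$ as $\rho\downarrow\rho_0$. It tends to $\infty$ as $\rho\to\infty$, because $G$ is bounded near infinity. We may thus use $v\in(I,\infty)$ as the parameter of the curve.

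\paragraph{Step 3: Two polar formulas.}
Let
\[
h(s)=\frac{G(s)}{s^{k+1}(s-1)},\qquad H(s)=\int_s^\infty h(t)\,dt,
\]
with the integral taken in the upper half-plane. It is well defined because $h(s)=O(|s|^{-2})$ at infinity. The function $H$ extends continuously to $(-\infty,b)\setminus\{0,1\}$, and it is real on the negative axis. The residues of $h$ at $0$ and $1$ are $-\Pr\{N\le k\}$ and $1$. By conjugate symmetry,
\begin{equation}\label{res}
\Pr\{N>k\}-\ind_{\{\rho_0<1\}}=\frac1{2\pi i}\oint_{|s|=\rho_0}h(s)\,ds=\frac1\pi\im H(\rho_0).
\end{equation}
The choice $x=k+\frac12$ gives
\[
h(s)\,ds=e^{-u(s)}\,d\ln\frac{\sqrt s-1}{\sqrt s+1}.
\]
Let $\omega(v)\in(0,\pi)$ be the argument of $(\sqrt\zeta-1)/(\sqrt\zeta+1)$. This is the argument of $\rho-1+2i\sqrt\rho\,\sin(\psi/2)$, a number of modulus $|\zeta-1|$. Hence
\begin{equation}\label{angle}
\cos\omega=\frac{\rho-1}{|\zeta-1|},\qquad \sin^2\omega=\frac{2\rho(1-\cos\psi)}{|\zeta-1|^2}.
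\end{equation}
Since $u$ is real on the curve, integration by parts yields
\[
\im H(\zeta(v))=\int_v^\infty e^{-t}\,d\omega(t)=-e^{-v}\omega(v)+\int_v^\infty\omega(t)e^{-t}\,dt .
\]
As $v\downarrow I$, the angle $\omega(v)$ tends to $0$ if $\rho_0>1$ and to $\pi$ if $\rho_0<1$. So (\ref{res}) becomes
\begin{equation}\label{polar}
\Pr\{N>k\}=\ind_{\{r<0\}}(1-e^{-I})+\frac1\pi\int_I^\infty\omega(v)e^{-v}\,dv .
\end{equation}
On the other hand, $Z$ has the law of $\sqrt{2W}\cos\Theta$, where $W$ is standard exponential and $\Theta$ is independent and uniform on $(0,\pi)$. Conditioning on $W$ gives a form of Craig's formula:
\begin{equation}\label{craig}
1-\Phi(r)=\ind_{\{r<0\}}(1-e^{-I})+\frac1\pi\int_I^\infty\arccos\Big(\frac r{\sqrt{2v}}\Big)e^{-v}\,dv .
\end{equation}
By (\ref{polar}) and (\ref{craig}), it is enough to prove that
\begin{equation}\label{goal}
\cos\omega(v)\ge\frac r{\sqrt{2v}}\qquad\text{for all }v>I.
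\end{equation}

\paragraph{Step 4: Comparison of the angles.}
Fix $v$. We have $u(\zeta)=u(\bar\zeta)=v$. For $0<y<b$, taking the second divided difference of (\ref{rep}) at $\zeta,\bar\zeta,y$ gives $v-u(y)=|y-\zeta|^2D(y)$, where
\[
D(y)=x\int_0^\infty\frac{d\tau}{|\tau+\zeta|^2(\tau+y)}+\int\frac{\pi(d\tau)}{|\tau-\zeta|^2(\tau-y)}.
\]
Both $y/(\tau+y)$ and $y/(\tau-y)$ increase with $y$, so $yD(y)$ is positive and increasing. Because $u(1)=0$,
\begin{equation}\label{key}
1-\frac{u(y)}v=\frac{yD(y)}{D(1)}\cdot\frac{y+\rho^2/y-2\rho\cos\psi}{|\zeta-1|^2}.
\end{equation}
By (\ref{angle}), the second factor is at least $\sin^2\omega$, with equality at $y=\rho$.

Suppose that $r>0$. Then $\rho>\rho_0>1$, so $\cos\omega>0$. Taking $y=\rho_0$ in (\ref{key}) gives $1-I/v\ge\sin^2\omega$. Hence $\cos\omega\ge\sqrt{I/v}$, which is (\ref{goal}).

Suppose that $r<0$. If $\rho\ge1$, then $\cos\omega\ge0$ and (\ref{goal}) is clear. If $\rho<1$, we take $y=\rho$ in (\ref{key}) and use $u(\rho)\le I$ to get $1-I/v\le\sin^2\omega$. Hence $\cos\omega\ge-\sqrt{I/v}$, which is again (\ref{goal}). This proves (\ref{half}).

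\paragraph{Step 5: Optimality.}
Let $N$ be Poisson with mean $\lambda$, and fix $c>\frac12$. As $\lambda\to\infty$,
\[
\Phi(r(c))\sim\frac{e^{-\lambda}(e\lambda/c)^c}{\sqrt{4\pi\lambda}},
\]
which eventually exceeds $\Pr\{N\le0\}=e^{-\lambda}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{closure}}\label{pclosure}

(I) By Lemma \ref{one}, we can write $X_i=T_i(\bs a_i^\top\bs Z)$ with unit vectors $\bs a_i$ and convex functions $T_i$. Then $h(X_1,\ldots,X_n)$ is a convex function of $\bs Z$.

(II) A sum of independent compound Poisson variables is compound Poisson, and its jump law is a mixture of the individual jump laws. This proves the statement on sums.

The other statement is classical \cite{Bon}, and we recall the argument. If $Y$ is mixed geometric, then $G(s)=\E[s^{Y-1}]=\E[(1-Q)/(1-Qs)]$ is positive on $(-\infty,1)$. It is either constant or maps the upper half-plane into itself. The Nevanlinna representation of $\ln G$ is therefore
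\[
\ln G(s)=\ln G(0)+cs+\int_{[1,\infty)}\Big(\frac1{\tau-s}-\frac1\tau\Big)\eta(d\tau),
\]
with $c\ge0$ and a positive measure $\eta$. For $j\ge1$, the coefficient of $s^j$ is $c\,\ind_{\{j=1\}}+\int\tau^{-j-1}\eta(d\tau)$. These coefficients have the finite sum $-\ln G(0)$, so $\eta(\{1\})=0$. They are thus proportional to a mixed geometric law, and $Y-1$ is compound Poisson with that jump law. \hfill$\Box$

\subsection{Proof of Theorem \ref{curv}}\label{pcurv}

(I) Tilting does not change $\kappa$, so let $\theta=0$. If $F$ is the distribution function, then $w=\Phi^{-1}\circ F$ is an increasing bijection from $(a,\infty)$ onto $\R$. It suffices to show that $w$ is concave, since then $T=w^{-1}$ is convex.

Suppose that it is not. Then there is an increasing affine function $\ell$ such that $w-\ell$ has the signs $+,-,+$ at three successive points. The function $F-\Phi\circ\ell$ has the same signs there. Its limit at $a$ is nonpositive, and its limit at $\infty$ is zero. Let $g=(\Phi\circ\ell)'$. By the mean value theorem, $f-g$ has the signs $+,-,+,-$ at four successive points of $(a,\infty)$, and so does $\ln f-\ln g$. Two further applications of that theorem give points $y_1<y_2$ at which $(\ln f-\ln g)''$ is positive and negative, respectively. But $-(\ln g)''$ is a constant $c>0$. Hence $\kappa(y_1)<c<\kappa(y_2)$, a contradiction.

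(II) Under (a), every member satisfies the hypothesis of (I), so (b) follows from Theorems \ref{convex} and \ref{closure}. Statement (c) is (b) at the mean, with $n=1$.

Suppose now that $(\ln f)'''(x_0)=6c<0$. Let $R(s)$ be $\ln f(x_0+s)$ minus its Taylor polynomial of order two, so that $R(s)=cs^3+o(s^3)$. For small $\epsilon>0$, some member of the family makes the density of $W=(X-x_0)/\epsilon$ proportional to $\varphi(t)e^{R(\epsilon t)}$. For a fixed small $\delta$, the region $|\epsilon t|>\delta$ contributes exponentially little, because $e^{R(s)}\le Cf(x_0+s)e^{Cs^2}$ and $f$ is integrable. On the remaining region dominated convergence applies. Thus the density of $W$ is
\[
\varphi(t)(1+c\epsilon^3t^3)+o(\epsilon^3)\qquad\text{in }L^1\big((1+|t|)\,dt\big).
\]
It follows that $\E[W]=3c\epsilon^3+o(\epsilon^3)$. Since $\int_{-\infty}^0t^3\varphi(t)\,dt=-2\varphi(0)$,
\[
\Pr\{W\le\E[W]\}=\tfrac12+\varphi(0)\,c\,\epsilon^3+o(\epsilon^3)<\tfrac12
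\]
for small $\epsilon$. So (c) fails. \hfill$\Box$

\subsection{Proof of Theorem \ref{levy}}\label{plevy}

Assume the conditions on $\nu$, and fix $t,\epsilon>0$. For large $n$, the function
\[
R(x)=-\ln\big(t\,\overline\nu(x+\epsilon)/n\big),\qquad x\ge0,
\]
is nonnegative, continuous, concave and unbounded, hence strictly increasing. Let $g$ be its inverse, extended by zero to the left of $R(0)$. Then $g$ is convex and nondecreasing. The variable $g((Z_1^2+Z_2^2)/2)$, with $Z_1,Z_2$ independent standard normal, is Gaussian-convex and has the tail $t\,\overline\nu(x+\epsilon)/n$.

Sums of $n$ independent copies converge to the compound Poisson law with L\'evy tail $t\,\overline\nu(x+\epsilon)$, which is therefore Gaussian-convex. After a shift, the logarithm of its characteristic function at $\xi$ is
\[
t\int\chi\big(\max\{x-\epsilon,0\}\big)\,\nu(dx),\qquad \chi(y)=e^{i\xi y}-1-i\xi\min\{y,1\}.
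\]
As $\epsilon\to0$, this tends to $t\int\chi\,d\nu$ by dominated convergence. Adding a constant and an independent normal variable produces $L_t$, so $L_t$ is Gaussian-convex.

Conversely, let every $L_t$ be Gaussian-convex. It is nondegenerate, so by Lemma \ref{one} the function $w_t(x)=\Phi^{-1}(\Pr\{L_t\le x\})$ is finite and concave wherever the probability is positive. We use the standard fact (see \cite[Section 8]{Sato}) that, as $t\to0$,
\[
t^{-1}\Pr\{L_t>x\}\to\overline\nu(x),\qquad t^{-1}\Pr\{L_t\le-x\}\to\nu((-\infty,-x])
\]
for all $x>0$ such that $\pm x$ are not atoms of $\nu$. Put $c_t=\Phi^{-1}(1-t)$, which tends to infinity.

If $\nu$ charges the negative axis, there are $x_1<x_2<0$ with $w_t(x_i)/c_t\to-1$ for $i=1,2$. Concavity then gives $w_t(1)\le-c_t+o(c_t)$. This contradicts $\Pr\{L_t\le1\}\to1$.

Next, $(1-\Phi(c+y/c))/(1-\Phi(c))\to e^{-y}$ as $c\to\infty$, for every real $y$. Hence
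\[
c_t\big(w_t(x)-c_t\big)\to-\ln\overline\nu(x)\in(-\infty,\infty]
\]
on a dense set of $x>0$, and the limit is concave on that set. If it were infinite at one point, concavity would make it infinite at all points, contrary to $\nu\ne0$. By right continuity, $\overline\nu$ is positive and log-convex. \hfill$\Box$

\subsection{Proof of Theorem \ref{lagr}}\label{plagr}

Put $A_j=\frac1{\alpha j+1}\binom{\alpha j+1}{j}$ and $\mathcal B(s)=\sum_{j\ge0}A_js^j$. We use two facts from \cite{Mlo}. First, for real $\alpha\ge1$, the $A_j$ are the moments of a compactly supported probability measure on $[0,\infty)$. Second, there is Lambert's classical identity, which we record together with its derivative at $\beta=0$:
\[
\mathcal B(s)^\beta=\sum_{j\ge0}\frac\beta{\alpha j+\beta}\binom{\alpha j+\beta}{j}s^j,\qquad
\ln\mathcal B(s)=\sum_{j\ge1}\frac1{\alpha j}\binom{\alpha j}{j}s^j .
\]
Let $c=\theta(1-\theta)^{\alpha-1}$. For $\beta=1$, the probabilities (\ref{lnb}) are proportional to $A_jc^j$. They form a summable moment sequence, so the representing measure lies in $[0,1)$. This law is therefore that of $Y-1$ with $Y$ mixed geometric. By Appendix \ref{pclosure}, it is compound Poisson with mixed geometric jumps.

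The second identity shows that its jump law is the Lagrangian logarithmic law, which is thus mixed geometric. The first identity shows that a general $\beta$ only multiplies the Poisson rate by $\beta$. With Theorem \ref{closure}, this covers all the laws except Borel's.

For the Borel law, take (\ref{lnb}) with $\beta=1$ and parameter $\theta/\alpha$, and condition on $j\ge1$. The result is a completely monotone sequence, and as $\alpha\to\infty$ it converges to $(\theta j)^{j-1}e^{-\theta j}/j!$. The limit is completely monotone and sums to one. By Hausdorff's moment theorem it is mixed geometric.

The inequality now follows from Theorem \ref{lattice}. Finally, as $\theta$ varies, (\ref{lnb}) and the Borel law each run through a natural exponential family. So $I(z)$ is the logarithm of the likelihood ratio at $z$ of the member with mean $z$ to the given one. The means are $\beta\theta/(1-\alpha\theta)$ and $1/(1-\theta)$, so that member has parameter $z/(\beta+\alpha z)$ and $1-1/z$, respectively. This gives the stated formulas. \hfill$\Box$

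\subsection{Proof of Theorem \ref{weibull}}\label{pweibull}

By scaling, let $\alpha=1$. Then $-(\ln f)''(x)=(\beta-1)(x^{-2}+\beta x^{\beta-2})$. This is nonpositive for $\beta\le1$ and decreasing for $1<\beta\le2$. So Theorems \ref{convex}, \ref{closure} and \ref{curv} give (\ref{mean}).

Let $\beta>2$, $A=x^\beta$ and $\theta=\beta x^{\beta-1}$. Integration by parts and Laplace's method give, as $x\to\infty$,
\[
B:=\E[e^{\theta(X-x)}]=e^{-\beta A}+\beta Ae^{-A}\int_0^\infty e^{-A[s^\beta-1-\beta(s-1)]}\,ds\sim e^{-A}\sqrt{\frac{2\pi A\beta}{\beta-1}}.
\]
Since $\Pr\{X>x\}=e^{-A}$, inequality (\ref{psi}) yields
\[
\limsup_{x\to\infty}\frac{1-\Phi(r(x))}{\Pr\{X>x\}}\le\limsup_{x\to\infty}e^A\,\Psi(B)\le\sqrt{\frac\beta{2\beta-2}}<1 .
\]
Thus (\ref{mean}) fails for $n=1$. \hfill$\Box$

\section{Proofs of Multivariate Inequalities}

\subsection{Proof of Theorem \ref{logn}}\label{plogn}

The variable $\ln S$ is Gaussian-convex, and its moment generating function is $p\mapsto\E[S^p]$. If $\E[S^p]<x^p$ with $p>0$, then $\ln x>\E[\ln S]$ by Jensen's inequality. The two inequalities are therefore instances of (\ref{upper}) and (\ref{lower}).

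For the limit, let $\sigma^2=\max_i\Sigma_{ii}$, and let $m_*$ be the largest $m_i$ among the indices with $\Sigma_{ii}=\sigma^2$. Let $J$ be the set of indices attaining both values. Put $y=(\ln x-m_*)/\sigma$ and $p=y/\sigma$. We split $\E[S^p]$ according to the index $i$ of the largest $Y_i$.

If $\Sigma_{ii}<\sigma^2$, the $i$-th term is at most $n^p\,\E[e^{pY_i}]$, which is $o(e^{pm_*+p^2\sigma^2/2})$.

If $\Sigma_{ii}=\sigma^2$, we change measure by the likelihood ratio $e^{pY_i}/\E[e^{pY_i}]$. For $j\ne i$, the difference $Y_j-Y_i$ keeps its variance and acquires the mean $m_j-m_i-p(\sigma^2-\Sigma_{ij})$. Here $\Sigma_{ij}<\sigma^2$ by positive definiteness. So, for some $c>0$ and all large $p$, the new probability that one of these differences exceeds $-2\ln p$ is at most $e^{-cp^2}$. The $i$-th term is then at most
\[
\E[e^{pY_i}]\Big[(1+np^{-2})^p+n^pe^{-cp^2}\Big]=(1+o(1))\,e^{pm_i+p^2\sigma^2/2}.
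\]
Summing over $i$ gives $x^{-p}\,\E[S^p]\le(|J|+o(1))e^{-y^2/2}$. By (\ref{psi}),
\[
\Psi\big(x^{-p}\,\E[S^p]\big)\le(|J|+o(1))(1-\Phi(y)).
\]
For distinct $i,j\in J$, the variance of $(Y_i+Y_j)/2$ is less than $\sigma^2$. Bonferroni's inequality theref, applied to the events $\{Y_i\ge\ln x\}$ with $i\in J$, gives $\Pr\{S\ge x\}\ge(|J|-o(1))(1-\Phi(y))$. The ratio is thus at most $1+o(1)$, and it is at least $1$ by the inequality already proved. \hfill$\Box$

\end{document}
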